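\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\algline}{\par\noindent\rule{\linewidth}{0.4pt}\par\noindent}

\title{Betweenness Centrality in Minor-Free Graphs :\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brandes's algorithm for betweenness centrality takes quadratic time on sparse networks. We show that this can be improved on every class of graphs that excludes a fixed minor. For directed $K_h$-minor-free graphs with polynomially bounded positive integer weights, we give a {\em randomized algorithm} that computes the betweenness of all vertices and edges, to any inverse-polynomial additive error, in time $O(n^{2-\Omega(1/h)})$. Shortest paths need not be unique. The algorithm rests on an {\em algebraic} fact: an acyclic minor-free Markov chain with $k$ absorbing states splits into $O(k)$ cells, on each of which the absorption probabilities have polylogarithmic numerical rank. Some limit on the precision is necessary. Under the Orthogonal Vectors conjecture, computing $\omega(\log^3 n)$ bits of the betweenness of one vertex takes $n^{2-o(1)}$ time, even in unweighted undirected planar graphs.
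\end{abstract}

\section{Introduction}

Betweenness centrality \cite{freeman} measures the traffic through a node when every pair of nodes divides one unit of traffic evenly among its shortest paths. The standard algorithm, due to Brandes \cite{brandes}, runs one shortest path computation from each vertex. Kintali \cite{kintali} gave algebraic and parallel algorithms, and an $\Omega(nm)$ lower bound for path-comparison based algorithms. He asked whether the betweenness of all vertices can be computed, exactly or approximately, in sub-cubic or $o(nm)$ time. He also conjectured that one vertex is as hard as all vertices.

On sparse networks the question is whether quadratic time can be beaten. For general sparse graphs, the Strong Exponential Time Hypothesis (SETH) excludes a polynomial improvement even for one vertex \cite{agv,bch,de}. Sampling sources \cite{pich} is fast, but it gives additive error $\eps n^2$ at the cost of about $\eps^{-2}$ searches. Faster exact algorithms are known for graphs that are close to trees \cite{bentert}.

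Much more is known for quantities that depend only on {\em distances}. The diameter and the sum of all distances can be computed in subquadratic time in planar graphs, by Voronoi diagrams \cite{cabello,gkmsw}. So can the sum of the inverse distances \cite{igl}. In unweighted minor-free graphs, set systems of bounded VC-dimension give subquadratic algorithms for the first two problems \cite{dhv,lw,kz}. These methods are free to break ties among shortest paths. Betweenness is determined by the ties. Each pair contributes a fraction whose denominator is a sum over a whole separator, and there may be $\Theta(n^2)$ different denominators. We know of no published algorithm that computes betweenness to inverse-polynomial error in truly subquadratic time on these classes.

\subsection{Betweenness Centrality}

Let $G(V,E)$ be a simple directed graph with $n$ vertices and $m$ edges, whose weights are positive integers bounded by a polynomial in $n$. An undirected edge is a pair of opposite edges. Minors and connectivity refer to the underlying undirected graph. Let $d(s,t)$ be the distance from $s$ to $t$, let $\lambda_{st}\le 2^n$ be the number of shortest paths from $s$ to $t$, and let $\lambda_{st}(v)$ count those through $v$. Set $\lambda_{ss}=1$. Then
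\[
\delta_{st}(v)=\frac{\lambda_{st}(v)}{\lambda_{st}},\qquad BC(v)=\sum_{s,t:\ s\ne v\ne t}\delta_{st}(v),
\]
where pairs with no path contribute zero. For an edge $e$, $BC(e)$ is the sum over all pairs of the fraction of shortest paths that use $e$.

We work on a word RAM with $O(\log n)$-bit words, so arithmetic on long numbers is {\em not} assumed to take unit time. Logarithms are binary and $\tilde O$ hides powers of $\log n$. The integer $h\ge3$ is fixed and constants may depend on it, except that exponents written $O(h)$ or $\Omega(1/h)$ hide absolute constants. We use the standard fact that a $K_h$-minor-free graph has $O(n)$ edges.

\subsection{Our Results}

Our main result answers Kintali's question for every proper minor-closed class.

\begin{theorem}\label{thm:main}
Fix $h$ and $C$. There is a randomized algorithm that, given a $K_h$-minor-free directed graph with polynomially bounded positive integer weights, computes the betweenness of all vertices and edges within additive error $n^{-C}$. It runs in time $O(n^{2-\Omega(1/h)})$ and succeeds with probability at least $1-1/n$. The exponent does not depend on $C$.
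\end{theorem}

\begin{corollary}
For such graphs, in the same randomized time, all values $BC(v)$ can be computed (a) within relative error $n^{-C}$ if the graph is unweighted, and (b) exactly if every pair has $O(\log n)$ shortest paths.
\end{corollary}

\begin{proof}
In an unweighted graph, $BC(v)>0$ implies that $v$ is the middle of a shortest path of two edges, so $BC(v)\ge1/n$. In case (b), all values are multiples of $1/\mathrm{lcm}(1,\dots,O(\log n))=n^{-O(1)}$.
\end{proof}

The Orthogonal Vectors (OV) problem asks whether $\ip{a_i}{b_j}=0$ for some $i,j$, given $a_1,\dots,a_N$ and $b_1,\dots,b_N$ in $\{0,1\}^D$. The {\em OV conjecture}, which follows from randomized SETH \cite{williams}, says that for every $\eta>0$ there is a $c$ such that no randomized algorithm solves the case $D=\lceil c\log N\rceil$ in time $O(N^{2-\eta})$. Under this conjecture Theorem \ref{thm:main} cannot be made exact.

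\begin{theorem}\label{thm:lower}
Assume the OV conjecture, and let $\eta>0$ and $p(n)=\omega(\log^3n)$. No randomized algorithm running in time $O(n^{2-\eta})$ computes the betweenness of a given vertex of an unweighted undirected planar graph within additive error $2^{-p(n)}$.
\end{theorem}

Brandes's algorithm, run in floating point, gives $n^{o(1)}$ bits of all the values in time $n^{2+o(1)}$. So for precision between $\omega(\log^3n)$ and $n^{o(1)}$ bits, the OV conjecture implies that this algorithm is essentially optimal on planar graphs, and that one vertex is as hard there as all vertices.

The main step towards Theorem \ref{thm:main} is a statement about Markov chains (Theorem \ref{thm:cells}). Its proof uses neither an embedding nor the graph minor structure theorem. Large numerical rank makes families of disjoint random walks reasonably likely. Two such families can have only few intersecting pairs of walks. If there were no separation of small rank, these families would form an expander, and hence a clique minor. As a consequence, the fractions contributed by a piece of the graph with $r$ vertices can be interpolated from far fewer than $r$ of them.

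We prove Theorem \ref{thm:lower} in Section \ref{sec:lower}, the rank bounds in Section \ref{sec:algebraic}, and Theorem \ref{thm:main} in Section \ref{sec:algorithm}. The hidden constants are large, and we make no claim about practical performance.

\section{Lower Bounds}\label{sec:lower}

We hide the input vectors in the low-order part of the path counts, and recover their inner products by interpolation. Fix an OV instance with $D=\lceil c\log N\rceil$.

\begin{lemma}\label{lem:gadget}
There are integer vectors $\alpha_i,\beta_j$ with entries bounded by $N^{O(D)}$ and the following property. Given $x,y\in\{0,\dots,D\}$ and a positive integer $u\le N^{O(D)}$, we can build in time $N\log^{O(1)}N$ an unweighted undirected planar graph with vertices $v$, $s_1,\dots,s_N$, $t_1,\dots,t_N$ such that
\[
\delta_{s_it_j}(v)=\frac{u}{u+K_{ij}},\qquad K_{ij}=\ip{\alpha_i+xa_i}{\beta_j+yb_j}\ge0 .
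\]
\end{lemma}

\begin{proof}
Identify vectors with polynomials modulo $X^D$. Expanding $a_i(1+X)^{-iD}$ in powers of $1+X$ gives integers $\gamma_{il}$, bounded by $N^{O(D)}$, with $a_i=\sum_{l<D}\gamma_{il}(1+X)^{iD+l}$. Take an integer $\Gamma=N^{O(D)}$ larger than every $D|\gamma_{il}|$, and let $\alpha_i=\Gamma\sum_{l<D}(1+X)^{iD+l}$.

We first build a planar directed multigraph. Its left half has vertices $(e,\tau)$, in rows $-1\le e<D$ and columns $-(N+1)D\le\tau\le0$. There are edges $(e,\tau)\to(e,\tau+1)$ in all rows, and edges $(e,\tau)\to(e+1,\tau+1)$ for $0\le e<D-1$. The numbers of paths from $(0,-\tau)$ to rows $0,\dots,D-1$ of column $0$ form the vector $(1+X)^\tau$. Place $s_i$ in column $-(i+1)D$, between rows $-1$ and $0$. Give it one edge to $(-1,-iD)$, and $\Gamma+x\gamma_{il}$ parallel edges to $(0,-iD-l)$ for each $l<D$. Its path counts to rows $0,\dots,D-1$ of column $0$ form the vector $\alpha_i+xa_i$.

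The right half is the mirror image with reversed edges, built from $b_j$ and $y$. The halves share column $0$. Let $v=(-1,0)$, and give the edge entering $v$ multiplicity $u$. There are now $u$ paths from $s_i$ to $t_j$ through $v$, and $K_{ij}$ others.

All multiplicities are below $2^q$ for some $q=O(D\log N)$. Replace each bundle of parallel edges spanning $\ell$ columns by parallel branches of length $2q\ell$. For each term $2^i$ in the binary expansion of the multiplicity there is one branch, a chain of $i$ four-cycles followed by a path. Now forget the directions. The graph is layered, with all edges between consecutive layers, so the shortest paths from $s_i$ to $t_j$ are exactly the forward paths.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We isolate the pairs $(s_i,t_j)$ by comparing related graphs, as in \cite{bch,de}. Make four versions of the graph, with a pendant leaf at every $s_i$, at every $t_j$, at both, or at neither. Inclusion-exclusion on the four values of $BC(v)$ leaves only the pairs of leaves on opposite sides. Thus the supposed algorithm gives $\Phi(u)=\sum_{i,j}u/(u+K_{ij})$ within $2^{1-p}$.

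Let $M_l=\sum_{i,j}K_{ij}^l$, and let $K=N^{O(D)}$ be a sufficiently large upper bound on $N^2$ and all $K_{ij}$. For $g=1,\dots,2D+1$,
\[
\Bigl|\Phi(gK^4)-\sum_{l=0}^{2D}(-1)^lM_lK^{-4l}g^{-l}\Bigr|\le K\cdot K^{-3(2D+1)} .
\]
Interpolation at the points $1/g$ multiplies errors by $2^{O(D\log D)}\le K$. For $l\le D$ we therefore get the integer $M_l$ within $K^{-2D-1}+K^{4D+1}2^{1-p}$. This is less than $1/2$ for large $N$, because $D\log K=O(c^2\log^3N)$.

Now $M_l$ is a polynomial of degree at most $l$ in each of $x$ and $y$, and its coefficient of $x^ly^l$ is $\sum_{i,j}\ip{a_i}{b_j}^l$. A second interpolation gives these sums for all $l\le D$. They determine the number of orthogonal pairs, which is $\sum_{i,j}\prod_{e=1}^D(1-\ip{a_i}{b_j}/e)$. We used $O(D^3)$ graphs of size $N\log^{O(1)}N$. Running the algorithm $O(\log N)$ times on each and taking medians solves OV in time $O(N^{2-\eta/2})$ for every $c$, where we may assume $\eta<1$.
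\end{proof}

\section{An Algebraic Method}\label{sec:algebraic}

\begin{definition}{\sc Chains}:
A chain is a finite acyclic directed graph with no $K_h$ minor, together with a probability distribution on the edges leaving each vertex that is not a sink. The sinks are called terminals. We write $\mu_x(b)$ for the probability that the random walk from $x$ ends at the terminal $b$, and $\mu[S,J]$ for the matrix $(\mu_x(b))_{x\in S,b\in J}$.
\end{definition}

Let $\rk_\eps M$ be the least rank of a matrix that is entrywise within $\eps$ of $M$. The following maximum-volume argument is standard (see \cite{gt}).

\begin{lemma}\label{lem:skeleton}
If $\rk_\eps M\le D$, then there are at most $D$ columns of $M$ such that every column is a combination of them, with coefficients in $[-1,1]$, up to entrywise error $(D+1)\eps$.
\end{lemma}

\begin{proof}
Among the columns of the approximating matrix choose a basis of maximum volume. By Cramer's rule the coefficients lie in $[-1,1]$. Use the same coefficients for $M$.
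\end{proof}

\subsection{Disjoint Walks}

A {\em linkage} is a family of vertex-disjoint paths, each ending at a terminal.

\begin{lemma}\label{lem:lgv}
Let $J$ be a set of terminals. Suppose that each of $\mu_{x_1},\dots,\mu_{x_g}$, restricted to $J$, has Euclidean distance more than $\eps$ from the span of the earlier ones. Then independent walks from $x_1,\dots,x_g$ form a linkage ending in $J$ with probability more than $\eps^g$.
\end{lemma}

\begin{proof}
The restricted vectors span a volume greater than $\eps^g$. By the Cauchy--Binet formula, this volume is at most the sum of the absolute values of the $g\times g$ minors. By the Lindstr\"om--Gessel--Viennot lemma \cite{lindstrom,gv}, the minor on columns $J'$ is a signed sum of the probabilities of the linkages with end set $J'$.
\end{proof}

The next lemma holds in every acyclic graph.

\begin{lemma}\label{lem:switch}
Run $g$ red and $g$ blue walks independently from fixed starting vertices. The probability that both colors form linkages and at least $N$ red-blue pairs of walks intersect is at most $2^{-(N-g)/2}$.
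\end{lemma}

\begin{proof}
Condition on the multiset of edges used, and suppose that it arises from some outcome in the event. Then every vertex has at most two visitors. Call a vertex {\em double} if it has two, and a {\em fork} if they leave by different edges. The outcomes with this multiset are obtained by deciding at each fork, in topological order, which visitor takes which edge. If there are $F$ forks, there are $2^F$ such outcomes, all equally likely. Call an outcome {\em good} if both colors form linkages. In a good outcome the visitors of each double vertex have different colors. So a good outcome is determined by one bit per fork, saying which outgoing edge is red.

Each edge leaving a fork begins a {\em strand}, which continues to the next double vertex, or to a terminal if there is none. Call a fork $f$ {\em constrained} if one of its strands ends at a double vertex $y$ at which its other strand does not end. These notions depend only on the multiset. Trace the other visitor of $y$ backwards. Either it reaches its starting point without meeting another double vertex, or it comes along a strand of a different fork $f'$, which is then constrained too. In a good outcome the bit of $f$ is forced in the first case. In the second case the bits of $f$ and $f'$ determine each other.

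Join $f$ to $f'$ in the second case. A component with one constrained fork allows at most one value of its bit. A component with $c\ge2$ forks allows at most $2\le2^{c/2}$ assignments. So if $F'$ forks are constrained, the fraction of good outcomes is at most $2^{-F'/2}$.

Finally, take an outcome in the event, and the last common vertex of each intersecting pair. These vertices are distinct. Each is a constrained fork, unless it is the last double vertex on its red walk. Hence $F'\ge N-g$.
\end{proof}

\subsection{Separations of Small Rank}

A {\em separator} of a graph on $\kappa$ vertices is a set whose removal leaves two sides, each of at most $2\kappa/3$ vertices, with no edge between them. A minor has {\em depth} $\ell$ if its branch sets have radius at most $\ell$.

\begin{theorem}\label{thm:prs}
\cite{prs} For all positive integers $\ell$ and $f$, a graph on $\kappa$ vertices has a $K_f$ minor of depth $O(\ell\log\kappa)$ or a separator of size $O(\kappa/\ell+\ell f^2\log\kappa)$.
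\end{theorem}

The use of a subdivided clique in the next proof follows Lee \cite{lee}.

\begin{lemma}\label{lem:regions}
Let $I$ be the intersection graph of $\kappa$ connected vertex sets in a $K_h$-minor-free graph. If the degrees of $I$ are at most $\Delta\ge1$, then for every positive integer $\ell$ it has a separator of size $O(\kappa/\ell+\Delta^2\ell^3\log^3\kappa)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:prs} it suffices to show that a $K_f$ minor of depth $\rho\ge1$ in $I$ has $f=O(\rho\Delta)$. Fix one edge between each two branch sets. Let $H$ be $K_h$ with every edge subdivided once, and assign distinct random branch sets to the vertices of $H$. In the branch set of $a\in V(H)$ keep a tree $T_a$, with at most $h\rho+1$ vertices, that reaches the fixed edges to the branch sets of the neighbors of $a$.

The tree $T_a$ depends only on the choices for $a$ and its neighbors. If $a'$ is not one of these, the branch set of $a'$ is adjacent to $T_a$ with probability at most $(h\rho+1)\Delta/(f-h)$. If $f$ exceeds a suitable multiple of $\rho\Delta$, some assignment avoids all these events. Let $Z_a$ be the union of the sets belonging to $T_a$. Each $Z_a$ is connected, and two of them meet exactly when they are adjacent in $H$. The sets of the $h$ original vertices, joined by paths through the sets of the subdividing vertices, form a $K_h$ minor. This is a contradiction.
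\end{proof}

We now play the cut-matching game \cite{krv}, with the entropy potential of \cite{kkov}. The matchings come from linkages.

\begin{lemma}\label{lem:separation}
There is a constant $c_0$ with the following property. Let $L\ge2$ be an integer, let $\eps=2^{-L}$, and let $J$ be a set of $\kappa$ terminals of a chain, where $L^{c_0}\le\kappa\le2^L$. Then $J$ has a partition $J_1,J_2$ with $|J_1|,|J_2|\le3\kappa/4$, and the vertices have a partition $V_1,V_2$, such that
\[
\rk_\eps\,\mu[V_1,J_2]\le\kappa/L\qquad\text{and}\qquad\rk_\eps\,\mu[V_2,J_1]\le\kappa/L .
\]
\end{lemma}

\begin{proof}
Let $g=\lfloor\kappa/L\rfloor\ge\kappa/2L$. Call a partition of $J$ {\em balanced} if both parts have size at most $3\kappa/4$. For each balanced partition, greedily choose vertices $x_1,x_2,\dots$ so that $\mu_{x_i}$ has distance more than $\eps$ from the span of the earlier vectors, both on $J_1$ and on $J_2$. If this stops before $g$ steps, every vertex is within $\eps$ of the span on $J_2$ or of the span on $J_1$. We put it in $V_1$ or $V_2$ accordingly, and are done. So assume that every balanced partition yields a $g$-tuple. There are at most $2^\kappa$ such tuples.

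\medskip\noindent{\em Choosing linkages} : Let $T=5L^2$ and $\gamma=\eps^g/4T$. Choose $N=O(\kappa)$ with $2^\kappa2^{-(N-g)/2}\le\gamma^2$. Say that two linkages {\em clash} if they have at least $N$ intersecting pairs of paths. Call a linkage {\em tame} if, for each of our tuples, the walks from that tuple form a linkage clashing with it with probability at most $\gamma$.

By Lemma \ref{lem:switch}, Markov's inequality and a union bound, the walks from any tuple form a linkage that is not tame with probability at most $\gamma$. Now suppose that fewer than $2T$ tame linkages have been chosen, and take any balanced partition and either of its parts. Since $\eps^g>2T\gamma$, Lemma \ref{lem:lgv} gives a tame linkage from the tuple of this partition into that part which clashes with none of the chosen ones.

\medskip\noindent{\em The game} : We play $T$ rounds. In each round we pick a balanced partition and choose two linkages in this way, one into $J_1$ and one into $J_2$. Pairing the ends of the two paths from each $x_i$ gives a matching of size $g$ between $J_1$ and $J_2$.

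The partition is picked as follows. The {\em region} of $b\in J$ consists of $b$ and all paths chosen so far that end at $b$. Let $I$ be the intersection graph of the regions. It contains all earlier matchings, and it has at most $(2T)^2N=O(L^4\kappa)$ edges. For a suitable $\Delta=O(L^7)$, at most $g/200T$ of its vertices have degree above $\Delta$. Remove them, and apply Lemma \ref{lem:regions} with a suitable $\ell=O(L^3)$. If $c_0$ is large, we obtain a separator of $I$ with at most $g/100T$ vertices in all. Adding it to one side gives a balanced partition. At most $g/100$ edges of the earlier matchings cross this partition, counted with multiplicity.

\medskip\noindent{\em The potential} : Each $b\in J$ holds a probability distribution $\pi_b$ on $J$, initially concentrated at $b$. At the end of a round, matched terminals replace their distributions by their average. For the partition of the current round, consider
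\[
\sum_{b\in J_1}\pi_b(J_2)+\sum_{b\in J_2}\pi_b(J_1).
\]
This sum was initially zero. It grew by at most one for each earlier crossing edge, and was unchanged by the other edges. So it is at most $g/100$. Hence at least $g/2$ of the new pairs hold distributions at total variation distance at least $0.9$. By Pinsker's inequality, averaging such a pair raises the sum of the two entropies by at least one bit. Averaging never lowers this sum. After $T$ rounds the total entropy is at least $Tg/2>\kappa L\ge\kappa\log\kappa$, which is impossible.
\end{proof}

\subsection{Cells}

The bounds in this subsection do not depend on the number of vertices of the chain.

\begin{theorem}\label{thm:cells}
Consider a chain with a set $B$ of $k$ terminals, and let $0<\eps\le1/4$. Its vertices can be partitioned into $O(k)$ cells such that every cell $S$ has $\rk_\eps\,\mu[S,B]\le\log^{O(1)}(k/\eps)$.
\end{theorem}

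\begin{proof}
Take a sufficiently large integer $L=O(\log^2(k/\eps))$. We recurse on pairs $(S,J)$, starting with all vertices and $J=B$. If $\kappa=|J|<L^{c_0}$, then $S$ is a cell. Otherwise apply Lemma \ref{lem:separation}. By Lemma \ref{lem:skeleton}, on the rows $V_1$ every column of $J_2$ is a combination of a set $J_2'\subseteq J_2$ of at most $\kappa/L$ columns. The coefficients lie in $[-1,1]$ and the error is at most $k2^{-L}$. Recurse on $(S\cap V_1,\,J_1\cup J_2')$, and symmetrically on $(S\cap V_2,\,J_2\cup J_1')$.

Each child has between $\kappa/4$ and $4\kappa/5$ columns, so the depth is $O(\log k)$. The two children together have at most $(1+2/L)\kappa$ columns. So the leaves have $O(k)$ columns in total, and there are $O(k)$ leaves. At a leaf $(S,J)$, composing the substitutions expresses every column of $\mu[S,B]$ by the columns in $J$. Each substitution multiplies the sum of the absolute values of the coefficients by at most $k$. The total error is therefore at most $k^{O(\log k)}2^{-L}\le\eps$.
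\end{proof}

A cell behaves like a chain with very few terminals. Applying the theorem a second time makes the cells small.

\begin{lemma}\label{lem:small}
Let $0<\beta<1$ and $\eps\le\beta/48k^3$, and let $1\le D\le k$ be the rank bound of Theorem \ref{thm:cells}. Each cell can be split into $\exp(\log^{O(1)}(4D/\beta))$ parts so that $\|\mu_x-\mu_y\|_1\le\beta$ whenever $x$ and $y$ lie in the same part.
\end{lemma}

\begin{proof}
Fix a cell $S$ and put $\nu_b=1/k+\max_{x\in S}\mu_x(b)$. By Lemma \ref{lem:skeleton} applied to rows, this maximum is at most the sum of the entries of $D$ fixed rows in column $b$, plus $(D+1)\eps$. Hence $\sum_b\nu_b\le3D$.

Next apply Lemma \ref{lem:skeleton} to the matrix $(\mu_x(b)/\nu_b)_{x\in S,b\in B}$, whose $k\eps$-rank is at most $D$. We get a set $J$ of at most $D$ terminals. Let $e=2k^2\eps$. Every vector $w=\mu_x-c\mu_y$ with $x,y\in S$ and $0\le c\le1$ satisfies
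\begin{equation}\label{eq:norm}
\|w\|_1\le3D\Bigl(\sum_{b\in J}\frac{|w(b)|}{\nu_b}+2e\Bigr).
\end{equation}
Note that $6De\le\beta/4$. For every vertex $x$ of the chain let $f(x)=\sum_{b\in J}\mu_x(b)/\nu_b$. On $S$ we have $f\le D$, and also $f>0$ by (\ref{eq:norm}) with $c=0$. Keep the vertices where $f$ is positive, and multiply the probability of each edge $x\to x'$ by $f(x')/f(x)$. This gives a chain with terminal set $J$, whose absorption probabilities are $\mu'_x(b)=\mu_x(b)/(\nu_bf(x))$.

Apply Theorem \ref{thm:cells} to the new chain with error $\eps'=\beta/60D^4$. It gives $O(D)$ cells of rank at most $D'=\log^{O(1)}(4D/\beta)$, and we may assume $D'\le D$. In each of them take the columns given by Lemma \ref{lem:skeleton}, and group the vertices by rounding these coordinates down to multiples of $\eps'$. There are $O(D)(1+1/\eps')^{D'}$ groups. Within a group, $\|\mu'_x-\mu'_y\|_1\le5D^2\eps'$.

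Let $x,y\in S$ lie in one group, with $c=f(x)/f(y)\le1$. By (\ref{eq:norm}), $\|\mu_x-c\mu_y\|_1\le15D^4\eps'+6De\le\beta/2$. Both vectors sum to one, so $1-c\le\beta/2$. Hence $\|\mu_x-\mu_y\|_1\le\beta$.
\end{proof}

\subsection{Interpolation}

Our algorithm never has to find the cells. It needs only the following consequence of their existence.

\begin{theorem}\label{thm:interp}
Let $q=\Theta(\log n)$ and $1\le A\le\exp(O((\log\log n)^2))$. Consider a chain with at most $r\le n$ vertices and $k$ terminals, whose probabilities are rationals of $r^{O(1)}$ bits, and a set $R$ of its vertices. In time $(r\log n)^{O(1)}$ we can find a set $X\subseteq R$ with $|X|\le kn^{o(1)}$, and coefficients $|c_{tx}|\le2$, such that
\[
\Bigl|\frac1{\ip{\mu_t}{\xi}}-\sum_{x\in X}\frac{c_{tx}}{\ip{\mu_x}{\xi}}\Bigr|\le2^{-q}
\qquad\text{for all }t\in R\text{ and all }\xi\in[1/A,A]^k .
\]
\end{theorem}

\begin{proof}
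Let $\theta=2^{-\lceil\log\log n\rceil^2}$ and $\beta=\theta/\lceil A^2\log n\rceil$. Measure distances in $R$ by $\|\mu_x-\mu_y\|_1$.

\medskip\noindent{\em Clusters} : We partition $R$ by the usual ball growing, in phases. Pick an available point, and the least $i\ge0$ for which the ball of radius $(i+1)\beta$ around it has at most twice as many available points as the ball of radius $i\beta$. Then $i\le\log r$. The smaller ball becomes a cluster, and the rest of the larger ball is postponed to the next phase. Repeat until no point is available. Each phase clusters at least half of its points, and its clusters are more than $\beta$ apart. So a set of diameter at most $\beta$ meets $O(\log n)$ clusters.

Fix a cluster with center $t_0$, and let $a=\ip{\mu_{t_0}}{\xi}$. For $t$ in the cluster, $|\ip{\mu_t}{{\bf 1}-\xi/a}|\le A^2\beta\log r\le\theta$. Hence
\[
\frac1{\ip{\mu_t}{\xi}}=\frac1a\sum_{i=0}^{j}\ip{\mu_t}{{\bf 1}-\xi/a}^i
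\]
up to error $2^{-q}/6r$, for some $j=O(\log n/(\log\log n)^2)$. Let $\phi_t=\mu_t^{\otimes j}$, a vector of Euclidean norm at most one. Since $\ip{\mu_t}{{\bf 1}}=1$, the right side equals $\ip{\phi_t}{w}$, where $w$ does not depend on $t$ and has norm $2^{O(\log^2n)}$.

\medskip\noindent{\em Choosing $X$} : Let $\eta=2^{-\lceil\log n\rceil^3}$. For a subset $Y$ of the cluster, let $\mathrm{vol}(Y)$ be the volume spanned by the vectors $\phi_x$, $x\in Y$. Start with $Y=\emptyset$, and add or exchange one element as long as this at least doubles $\mathrm{vol}(Y)/\eta^{|Y|}$. There are at most $r\log(1/\eta)$ steps. They can be carried out exactly from the inner products $\ip{\phi_x}{\phi_y}=\ip{\mu_x}{\mu_y}^j$.

When no addition helps, every $\phi_t$ is within $2\eta$ of its orthogonal projection $\sum_{x\in Y}c_{tx}\phi_x$. Exchanging $x$ for $t$ multiplies the volume by at least $|c_{tx}|$, so $|c_{tx}|\le2$. The interpolation error is at most $(2r+1)2^{-q}/6r+2\eta\|w\|\le2^{-q}$. Let $X$ be the union of the sets $Y$, with $c_{tx}=0$ across different clusters.

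\medskip\noindent{\em Size of $X$} : Apply Theorem \ref{thm:cells} and Lemma \ref{lem:small} with $\eps=\eta^3$. We get $k\exp((\log\log n)^{O(1)})$ parts of diameter at most $\beta$ and $\eps$-rank at most $D=\log^{O(1)}n$. In each part, the vectors $\phi_t$ lie within $\eta^2$ of a space of dimension $D^j=n^{o(1)}$. If a cluster meets $c$ parts, its vectors lie within $\eta^2$ of a space of dimension $\rho=cD^j$.

All singular values of $(\phi_x)_{x\in Y}$ are at most $\sqrt r\le\eta^{-1/2}$, and all but $\rho$ of them are at most $\sqrt r\,\eta^2$. Therefore
\[
\eta^{|Y|}\le\mathrm{vol}(Y)\le\eta^{-|Y|/2}\,\eta^{2(|Y|-\rho)},
\]
which gives $|Y|\le4\rho$. Each part meets $O(\log n)$ clusters, so $|X|\le kn^{o(1)}$.
\end{proof}

\section{A Randomized Subquadratic Algorithm}\label{sec:algorithm}

Let $r=\lfloor n^{1/(c_1h)}\rfloor$ for a large absolute constant $c_1$, and let $q$ be a sufficiently large multiple of $\log n$. We use an {\em $r$-division} \cite{frederickson}. This is a partition of the edges into $O(n/r)$ {\em pieces}, each with at most $r$ vertices, of which at most $k=\Theta(\sqrt r)$ are shared with other pieces. In a $K_h$-minor-free graph it can be found in time $\tilde O(n^{3/2})$ using the separators of \cite{ast}. Shared vertices are called {\em boundary} vertices, and the others {\em interior}.

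For each pair $s,t$ with $t$ reachable from $s$, including $s=t$, consider a uniformly random shortest path. For a boundary vertex $b$ define
\[
F(s,b)=\sum_t\Pr[\,b\text{ is the last boundary vertex on the path from $s$ to $t$}\,].
\]
The forward pass computes these $O(n^2/\sqrt r)$ numbers. The backward pass turns them into betweenness values.

\subsection{Comparing Sources}

We first show that the sources fall into few classes, as seen from a small set of vertices. For distances this is known \cite{lp,lw,kz}, and we extend the minor construction used in \cite{lw,kz} to path counts. The counting argument follows Rudelson and Vershynin \cite{rv}.

Let $W(v,b)$ be the sum of $z^{\rm length}$ over all walks from $v$ to $b$. Fix $z>0$ so small that $z<2^{-2n}/4h$ and that $W(v,b)$ always lies between $\lambda_{vb}z^{d(v,b)}$ and twice this value. Both are zero if there is no path. The number $z$ appears only in the analysis.

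\begin{lemma}\label{lem:packing}
Let $b_1,\dots,b_k$ be distinct vertices, and let $\Sigma$ be a set of sources that reach a vertex $a$. Put
\[
x_i(s)=\frac{\lambda_{sb_i}z^{d(s,b_i)}}{\lambda_{sa}z^{d(s,a)}} .
\]
Suppose that scores $\psi_i(s)\in\{0,\dots,M\}$ are such that $\psi_i(s)\ge\psi_i(s')+2$ implies $x_i(s)>4h\,x_i(s')$. Let $\sigma=2\lceil\log\log8k\rceil+4$. If the score vectors of the sources are pairwise at $\ell_\infty$-distance at least $\sigma$, then $|\Sigma|\le(kM+k+1)^{2h}$.
\end{lemma}

\begin{proof}
A {\em pattern} is a set $I$ of indices with a threshold $c_i\in\{0,\dots,M\}$ for each $i\in I$. A set of sources {\em shatters} it if, for every $I'\subseteq I$, some member has $\psi_i\ge c_i+2$ on $I'$ and $\psi_i\le c_i$ on $I\setminus I'$.

\medskip\noindent{\em Shattered patterns have fewer than $h$ indices} : Let $g=\sum_l\alpha_lW(\cdot,b_l)$, where only $\alpha_i$ is positive. At every vertex $v\ne b_i$, the value $g(v)$ is at most the sum of $z^{\rm weight}g(v')$ over the edges $v\to v'$. Since $nz<1$, a positive value of $g$ at such a vertex is exceeded at a neighbor. So the set $\{g>0\}$, if nonempty, is connected and contains $b_i$.

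Suppose that a pattern with $|I|=h$ is shattered. Let $u_i=W(\cdot,b_i)/\theta_i$, where $\theta_i>0$ is the least value of $x_i$ among the sources with $\psi_i\ge c_i+2$. At the source for $I'$ we have $u_i>2\sum_{l\in I\setminus I'}u_l$ for every $i\in I'$. With all sums over $I$, define
\[
Z_i=\Bigl\{u_i>\sum_{l\ne i}u_l\Bigr\},\qquad o_{ij}=\sum_{l\ne i,j}u_l,\qquad Z_{ij}=\{\min(u_i,u_j)>o_{ij}\}.
\]
The sets $Z_i$ are disjoint and connected, and $b_i\in Z_i$. The sets $Z_{ij}$ are pairwise disjoint, and $Z_{ij}$ misses $Z_l$ for $l\ne i,j$. The sets $\{u_i>2o_{ij}\}$ and $\{u_j>2o_{ij}\}$ are connected, contain $b_i$ and $b_j$ respectively, and share the source for $\{i,j\}$. Their union lies in $Z_i\cup Z_j\cup Z_{ij}$. This gives a $K_h$ minor, a contradiction.

\medskip\noindent{\em At least $\sqrt{|\Sigma|}$ patterns are shattered} : We use induction. One source shatters the empty pattern. If $|\Sigma|\ge2$, then in some coordinate $i$ two independent random members differ by at least $\sigma$ with probability at least $1/2k$. Let $c$ be an integer median of $\psi_i$, and let $\tau_l=\Pr[\psi_i\ge c+l]$. The two tails are handled symmetrically, so assume $\tau_{\sigma/2}\ge1/8k$. Since $\tau_1\le1/2$, the choice of $\sigma$ gives an $l$ with $1\le l<\sigma/2$ and $\tau_{l+1}\ge\tau_l^2$. The nonempty sets $\Sigma_+=\{\psi_i\ge c+l+1\}$ and $\Sigma_-=\{\psi_i\le c+l-1\}$ satisfy
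\[
\sqrt{|\Sigma_+|}+\sqrt{|\Sigma_-|}\ge(\tau_l+\sqrt{1-\tau_l})\sqrt{|\Sigma|}\ge\sqrt{|\Sigma|}.
\]
A pattern shattered by both sets does not involve $i$. Adding $i$ to it, with threshold $c+l-1$, gives a pattern shattered by $\Sigma$ and by neither subset. So $\Sigma$ shatters at least as many patterns as the two counts added together.

There are at most $(kM+k+1)^h$ patterns with fewer than $h$ indices, and the lemma follows.
\end{proof}

\subsection{Forward Pass}

Run Dijkstra's algorithm from and to every boundary vertex. This gives all distances and path counts with a boundary endpoint, in time $\tilde O(n^2/\sqrt r)$. Counts are kept in floating point. Only positive numbers are added, so $O(\log n)$ bits give relative error $2^{-q}$.

The target $t=b$ contributes one to $F(s,b)$ if it is reachable, and other boundary targets contribute nothing. It remains to treat the interior targets of each piece. Fix a piece and call its boundary vertices {\em sites}. An {\em inner path} starts at a site and then visits only interior vertices of the piece. Let $d^\circ(b,t)$ be the length of a shortest inner path from $b$ to $t$, and let $\lambda^\circ_{bt}\le2^r$ be the number of such paths.

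A shortest path to an interior target either stays in the interior, or consists of a shortest path to a site followed by a shortest inner path. So the sources in the interior of the piece can be handled directly, in time $r^{O(1)}$. For any other source $s$, the last boundary vertex is one of the sites $b$ that minimize $d(s,b)+d^\circ(b,t)$, with probability proportional to $\lambda_{sb}\lambda^\circ_{bt}$.

\subsubsection{Profiles}

Sort the sites reachable from $s$ by decreasing $\log\lambda_{sb}$. Cut the list into {\em tiers}, numbered in this order, wherever consecutive values differ by more than $2r$. A site $b$ is {\em live} at $t$ if $d(s,b)+d^\circ(b,t)$ is finite. Its {\em value} at $t$ is the pair $(d(s,b)+d^\circ(b,t),\ \mathrm{tier}(b))$, ordered lexicographically. The {\em winners} at $t$ are the live sites of least value. The last boundary vertex fails to be a winner with probability $O(k2^{-r})$. This is far below $2^{-q}$, so we condition on its being a winner.

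The {\em profile} of $s$ at a reachable site $b$ has one entry for each site $b'$. The entry records:
\begin{itemize}
\item whether $b'$ is reachable;
\item the position of $d(s,b')-d(s,b)$ in the sorted list of the numbers $d^\circ(b,t)-d^\circ(b',t)$ with both terms finite, where equality with a member of the list is a position of its own;
\item in the case of equality, how the tier of $b'$ compares with that of $b$.
\end{itemize}
An entry is found by binary search. It determines how the values of $b$ and $b'$ compare at every target where both are live.

\begin{lemma}\label{lem:profiles}
There are $r^{O(h)}$ different profiles at each site.
\end{lemma}

\begin{proof}
Let $y_{b'}$ be $\log(\lambda_{sb'}/\lambda_{sb})$, truncated to $[-3kr,3kr]$. Number the positions in order of decreasing distance, starting with ``unreachable''. Let the score of $b'$ be $10kr$ times its position, plus $\lfloor(y_{b'}+3kr)/\log8h\rfloor$ in the case of equality. Lemma \ref{lem:packing} applies with $a=b$. So there are $r^{O(h)}$ representative sources such that every source has the same positions as some representative, and has the same $y_{b'}$, up to $O(\sigma)$, wherever there is equality.

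The tier of $b$ can be delimited by two multiples of $r$ in $[-2kr,2kr]$ that are at distance about $r/2$ or more from every $y_{b'}$. These two numbers have $O(k^2)$ possibilities. Together with the representative they determine the profile.
\end{proof}

\subsubsection{Grouping the Targets}

Computing all the profiles of one source takes time about $k^2=\Theta(r)$, which is too much. We compute only a sample of them in full. For each piece, sample every site independently with probability $k^{-1/3}$. The same sample serves all sources.

Order the live sites at $t$ by value, breaking ties by a fixed numbering. Let $g=\lceil5k^{1/3}\log n\rceil$. With probability at least $1-1/n$, every sample has size $O(k^{2/3})$, and for all $s$ and $t$ with at least $g$ live sites, one of the first $g$ is sampled. We assume this from now on. The next lemma uses the technique of Clarkson and Shor \cite{cs}.

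\begin{lemma}\label{lem:pairs}
Fix $s$, and join two sites if both are among the first $g$ at some target. The resulting graph has $O(gk)$ edges and $O(g^2k)$ triangles.
\end{lemma}

\begin{proof}
It suffices to show that every set $U$ of sites spans $O(g|U|)$ edges. Keep each site of $U$ with probability $1/g$. Assign each kept site to itself, and each interior vertex to its first kept live site, if it has one. Suppose that an interior vertex $y$ lies on a shortest inner path from $b$ to $t$. If $b'$ precedes $b$ at $y$, then it also precedes $b$ at $t$. Hence the vertices assigned to one site form a connected set.

An edge $\{b,b'\}$ {\em survives} if, at some target $t$, its ends are the first two kept sites, say with $b'$ first. Each edge within $U$ survives with probability $\Omega(1/g^2)$. In that case all vertices of a shortest inner path from $b$ to $t$ are assigned to $b$ or $b'$, so the two sets are adjacent. The surviving edges thus form a minor of $G$, and their expected number is $O(|U|/g)$.
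\end{proof}

For a reachable interior target $t$, let $a(t)$ be its first sampled live site, or $\bot$ if there is none. Let $Q(t)$ be the set of live sites whose value is strictly smaller than that of $a(t)$; if $a(t)=\bot$, it consists of all live sites. Let $b(t)=a(t)$ if $Q(t)$ is empty, and let $b(t)$ be the first live site otherwise. In both cases $b(t)$ is a winner. The {\em group} $(a,b)$ is the set $R$ of targets with $a(t)=a$ and $b(t)=b$. We write $B$ for the set of sites that win at some target of $R$.

\begin{lemma}\label{lem:groups}
For each source, we can list a key for every nonempty group in total time $\tilde O(k^{5/3})$, apart from $r^{O(h)}$ time for the whole piece. The key determines $R$, $B$ and the winners at each target of $R$. Only $r^{O(h)}$ keys occur over all sources. For each source the sets $B$ have total size $\tilde O(k^{5/3})$.
\end{lemma}

\begin{proof}
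Let the profile at $\bot$ be the set of reachable sites. There are $r^{O(h)}$ such sets, since a nonempty one is determined by the profile at any of its members. Compute the profile at $\bot$ and at each reachable sampled site, in time $\tilde O(k^{5/3})$.

The profile at $a$ determines the targets with $a(t)=a$ and their sets $Q(t)$. It serves as the key of the group $(a,a)$. It also determines the sets
\[
N(a,b)=\bigcup\{Q(t):a(t)=a,\ b\in Q(t)\}.
\]
If $Q(t)$ is nonempty, it contains all the winners at $t$. So for $b\ne a$ we take as key an identifier of the profile at $a$, the site $b$, and the entries of the profile at $b$ indexed by $N(a,b)$.

By Lemma \ref{lem:profiles} there are $r^{O(h)}$ keys. We store them in a trie. When a key first appears we compute what it determines, including the list of nonempty sets $N(a,b)$, in time $r^{O(1)}$.

If $b'\in N(a,b)$, then the sites among $a,b,b'$ are all within the first $g$ at some target. By Lemma \ref{lem:pairs}, $\sum_{a,b}|N(a,b)|=O(g^2k)=\tilde O(k^{5/3})$. This bounds the time for the remaining keys. Finally, $B\subseteq N(a,b)$ when $b\ne a$, and there are only $O(k^{2/3})$ groups with $b=a$.
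\end{proof}

\subsubsection{Evaluating a Group}

We use Indyk's data structure for near neighbors.

\begin{theorem}\label{thm:indyk}
\cite{indyk} Given $M$ points in $\ell_\infty^k$ and a radius $\sigma$, one can build in polynomial time a deterministic structure with query time $O(k\log M)$ and the following guarantee. If some point is within $\sigma$ of the query, the structure returns a point within $O(\sigma\log\log k)$.
\end{theorem}

Fix a key for a group $(a,b)$, with sets $R$ and $B$. Every $b'\in B$ ties with $b$ at some target of $R$. So the key determines the offset $o_{b'}=d(s,b')-d(s,b)$, and all of $B$ lies in one tier. For a source with this key, form the vector with entries $\lfloor\log_{8h}(\lambda_{sb'}/\lambda_{sb})\rfloor$, $b'\in B$. The entries are $O(kr)$ in absolute value.

We maintain a list of such vectors, called {\em centers}, in the structure of Theorem \ref{thm:indyk}, with the radius $\sigma$ of Lemma \ref{lem:packing}. If a query returns a center within the guaranteed distance, we assign the source to it. Otherwise the vector of the source becomes a new center, and we rebuild the structure. Centers are more than $\sigma$ apart. By Lemma \ref{lem:packing}, with the scores shifted to be nonnegative, there are $r^{O(h)}$ of them.

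Fix a center $y$ and let $\rho_{b'}=(8h)^{y_{b'}}$. For every source assigned to it, the vector
\[
\xi_{b'}=\frac{\lambda_{sb'}}{\lambda_{sb}\,\rho_{b'}}\qquad(b'\in B)
\]
lies in $[1/A,A]^B$, where $A=\exp(O((\log\log n)^2))$.

We now define a chain that depends only on the key and the center. For each interior vertex $v$, take all inner paths from $B$ to $v$ for which the offset of the starting site plus the length is least. These paths, over all $v$, form an acyclic subgraph of $G$. Let $f(v)$ be the sum of the weights $\rho$ of the starting sites of the paths taken for $v$, and let $f(b')=\rho_{b'}$ on $B$. Reverse the edges, and move from $v$ to a predecessor $u$ with probability $f(u)/f(v)$.

The terminals of this chain are the sites in $B$. For $t\in R$ we have $\mu_t(b')=\rho_{b'}\lambda^\circ_{b't}/f(t)$ if $b'$ wins at $t$, and $\mu_t(b')=0$ otherwise. So the group contributes $\xi_{b'}\sum_{t\in R}\mu_t(b')/\ip{\mu_t}{\xi}$ to $F(s,b')$. By Theorem \ref{thm:interp}, this is within $Ar2^{-q}$ of
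\begin{equation}\label{eq:eval}
\xi_{b'}\sum_{x\in X}\frac{C_{b'x}}{\ip{\mu_x}{\xi}},\qquad\text{where }C_{b'x}=\sum_{t\in R}\mu_t(b')c_{tx}\ \text{ and }\ |X|\le|B|n^{o(1)}.
\end{equation}

\algline
{\bf Algorithm 1} (forward pass for one piece) :\\
{\em Input} : A piece, and $d(s,b)$, $\lambda_{sb}$ for all sources $s$ and sites $b$.\\
{\em Output} : The contribution of its interior targets to every $F(s,b)$.
\begin{enumerate}
\item Handle the sources in the interior of the piece directly, and sample the sites.
\item For every other source, find the keys of its groups. For each key, assign the source to a center and form $\xi$.
\item For each key and center, build the chain and compute $X$ and $C$.
\item For each key and center, evaluate (\ref{eq:eval}) for all its sources together.
\end{enumerate}
\algline

\begin{theorem}\label{thm:forward}
With probability at least $1-1/n$, all values $F(s,b)$ are computed within $n^{O(1)}2^{-q}$ in time $n^{2+o(1)}/r^{0.035}+nr^{O(h)}$.
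\end{theorem}

\begin{proof}
In Step 4 we multiply $\xi$ by the matrix $\mu[X,B]$, take reciprocals, and multiply by $C$. The entries of $C$ are at most $2r$ in absolute value and the denominators are at least $1/A$. So fixed-point numbers of $O(\log n)$ bits suffice, and the products can be computed over the integers.

Each of the two matrices consists of $n^{o(1)}$ square blocks of side $|B|$. One block can be multiplied by $|B|^2$ vectors in $O(|B|^{3.26})$ operations \cite{legall}. The cost per vector is therefore $|B|^{1.26}n^{o(1)}$, apart from one incomplete batch per center. By Lemma \ref{lem:groups}, one source and one piece cost
\[
k^{5/3}\,k^{0.26}\,n^{o(1)}\le r^{0.965}n^{o(1)},
\]
and this includes Step 2. There are $O(n^2/r)$ such pairs. All other work in Algorithm 1 takes $r^{O(h)}$ time per piece. Each value $F(s,b)$ is a sum of $O(n)$ contributions, each with error $n^{O(1)}2^{-q}$.
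\end{proof}

\subsection{Backward Pass}

Run the forward pass on the reversed graph as well. The failure probability of the sampling is in fact $O(n^{-3})$, so both runs succeed with probability at least $1-1/n$. The second run gives
\[
F'(t,a)=\sum_s\Pr[\,a\text{ is the first boundary vertex on the path from $s$ to $t$}\,].
\]
We use Brandes's accumulation \cite{brandes} with demands. To {\em accumulate} demands $D(\cdot)$ towards a vertex $a$, process the vertices in order of decreasing distance from $a$. The vertex $v$ holds $D(v)$ plus what it has received. It sends the fraction $\lambda_{au}/\lambda_{av}$ of this amount back along each edge $u\to v$ that lies on a shortest path from $a$. In time $\tilde O(n)$, each edge $e$ receives the load $\sum_tD(t)\Pr[e\text{ is on the path from $a$ to $t$}]$.

\algline
{\bf Algorithm 2} :\\
{\em Input} : $F$, $F'$, and the distances and counts with a boundary endpoint.\\
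{\em Output} : The betweenness of all edges and vertices.
\begin{enumerate}
\item For each boundary vertex $b$, accumulate $F(\cdot,b)$ towards $b$ in the reversed graph.
\item For each boundary vertex $a$, accumulate $F'(\cdot,a)$ towards $a$, with one change: every boundary vertex discards what it holds.
\item In each piece, compute directly the loads due to shortest paths with no boundary vertex.
\item Let $BC(e)$ be the total load of $e$. Let $BC(v)$ be the sum of $BC(e)$ over the edges entering $v$, minus the number of other vertices that reach $v$.
\end{enumerate}
\algline

\noindent{\em Correctness} : Given that $b$ is the last boundary vertex of the random path from $s$ to $t$, the part up to $b$ is a uniformly random shortest path from $s$ to $b$. So Step 1 accounts exactly for the edges before the last boundary vertex. Likewise, given that $a$ is the first boundary vertex, the part from $a$ is a uniformly random shortest path to $t$. Step 2 follows this part backwards and stops at the first boundary vertex it meets. So it accounts exactly for the edges after the last boundary vertex.

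A path with no boundary vertex stays in the interior of one piece. The distances and counts between its ends are known from Step 1 of Algorithm 1, so Step 3 takes $r^{O(1)}$ time per piece. Step 4 removes the paths that end at $v$. The number of vertices that reach $v$, including $v$ itself, is $\sum_aF'(v,a)$ plus the expected number of the random paths to $v$ that have no boundary vertex. The latter is found in Step 3.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The output is an affine function of $F$ and $F'$ with polynomially bounded coefficients. Its error, including rounding, is $n^{O(1)}2^{-q}$, which is at most $n^{-C}$ for $q=(C+O(1))\log n$. Algorithm 2 takes time $\tilde O(n^2/\sqrt r)+nr^{O(1)}$. Choose $c_1$ so that the term $nr^{O(h)}$ in Theorem \ref{thm:forward} is $O(n^{3/2})$. The total time is then $n^{2-0.035/(c_1h)+o(1)}=O(n^{2-\Omega(1/h)})$.
\end{proof}

\section{Open Problems}

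\begin{enumerate}
\item On minor-free graphs, $O(\log n)$ bits of betweenness can be computed in subquadratic time, while $\omega(\log^3n)$ bits cannot unless the OV conjecture fails. Where is the threshold?
\item Can the exponent in Theorem \ref{thm:main} be made independent of $h$? It depends on $h$ only through Lemma \ref{lem:packing}.
\item In a weighted graph the betweenness of a vertex can be positive and exponentially small. Can all values be computed to small {\em relative} error in subquadratic time on weighted minor-free graphs?
\item The sample of sites is our only use of randomness. Can it be chosen deterministically?
\end{enumerate}

\end{document}
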